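\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\oX}{\overline{X}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\begin{center}
{\Large\bfseries WHAT ONE TRAJECTORY REVEALS ABOUT THE MEMORY OF A NONLINEAR ELEPHANT RANDOM WALK\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
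We observe one trajectory of an elephant random walk with $d+1$ possible steps. Its memory rule $f$ is an unknown function of H\"older smoothness $s>1$ which gives positive probability to every step. We work on the event that the velocity converges to a stable point, and we ask whether the Jacobian matrix $R$ of $f$ at this point, which generalizes the memory parameter, can be estimated. We find a phase transition at the smoothness $s_c=\max\theta(\lambda)/\min\theta(\lambda)$, where $\theta(\lambda)=\min(1/2,1-\re\lambda)$ and $\lambda$ runs over the eigenvalues of $R$. If $s>s_c$ and $R$ is nonresonant, which excludes only a null set of matrices, a single quasi-maximum likelihood estimator is strongly consistent. If $s<s_c$, no estimator is consistent on any $C^s$ neighbourhood of a smooth rule, although rules with different Jacobians have mutually singular laws on that event. Apart from borderline eigenvalues, we also determine the directions in which a nonresonant $R$ can still be estimated. For $d=1$, the memory parameter $p=(1+R)/2$ can always be estimated, and we find the optimal exponent of the error in the superdiffusive regime. The derivative of order $j$ of $f$, with $2\le j<s$, can then be estimated if and only if $p\ge 1-1/(4j)$.

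\medskip\noindent
{\bf MSC:} primary 60G50; secondary 60G42; 62G20; 62M09

\noindent
{\bf Keywords:} Elephant random walk; Nonlinear urn; Nonparametric estimation; Almost sure convergence; Absolute continuity
\end{abstract}

\section{Introduction}

The elephant random walk (ERW) of Sch\"utz and Trimper \cite{ST} moves on the integers. At each time it recalls a uniformly chosen earlier step, which it repeats with probability $p$ and reverses otherwise. If $X_1,X_2,\ldots$ are the steps, $\cF_n=\sigma(X_1,\ldots,X_n)$ and $\oX_n=(X_1+\cdots+X_n)/n$, this amounts to
\begin{equation}\label{LIN}
\E[X_{n+1}\mid\cF_n]=(2p-1)\oX_n .
\end{equation}
The walk is diffusive, critical or superdiffusive according as $p<3/4$, $p=3/4$ or $p>3/4$, see \cite{BB,Bercu}. Bercu and Laulin \cite{BL} proved that $p$ can be recovered from one trajectory in the three regimes. Their error is of order $(\log n)^{-1/2}$ for $p<3/4$ and of order $n^{3/2-2p}$ for $p>3/4$, so that a strong memory is the easiest to estimate. Their procedure takes the linear form \eqref{LIN} for granted. This form already fails for an elephant which follows the majority of three recalled steps \cite{Franchini}. We investigate what can be learned when the way the elephant uses its memory is unknown.

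Let $e_0,\ldots,e_d$ be affinely independent points of $[-1,1]^d$, with convex hull $\Delta$. A probability distribution on these points is determined by its mean. A \emph{memory rule} is a continuous map $f$ from $\Delta$ to the interior of $\Delta$. Under $\dP_f$, the steps take their values in $\{e_0,\ldots,e_d\}$, the law of $X_1$ does not depend on $f$, and for all $n\ge1$,
\begin{equation}\label{MODEL}
\E[X_{n+1}\mid\cF_n]=f(\oX_n).
\end{equation}
This is the urn of Hill, Lane and Sudderth \cite{HLS} with $d+1$ colours. The classical ERW with $0<p<1$ corresponds to $d=1$ and $f(x)=(2p-1)x$. Walks on $\mathbb{Z}^k$ such as that of \cite{BLmulti} are obtained with $d=2k-1$, by attaching a vertex of $\Delta$ to each direction.

Throughout, $f$ belongs to $C^s$ for some $s>1$. This means that $s=r+\alpha$ with $r$ an integer and $0<\alpha\le1$, and that the derivatives of order $r$ of $f$ are $\alpha$-H\"older. A point $x^*$ is \emph{stable} if $f(x^*)=x^*$ and all the eigenvalues $\lambda_1,\ldots,\lambda_d$ of the \emph{memory matrix}
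\[
R=Df(x^*)
\]
have real part less than $1$. The event
\[
\Omega^*=\Big\{\lim_{n\to\infty}\oX_n=x^*\Big\}
\]
then has positive probability. On this event, $R$ plays the role of $2p-1$, and the walk is superdiffusive when some eigenvalue has real part greater than $1/2$. Limit theorems can be found in \cite{Janson,LP,MRS}. We set
\begin{equation}\label{EXPO}
\theta(\lambda)=\min\Big(\frac12,1-\re\lambda\Big),\qquad
\gamma=\min_{j}\theta(\lambda_j),\qquad
s_c=\frac{1}{\gamma}\max_{j}\theta(\lambda_j).
\end{equation}
Our main result is that $s_c$ is the critical smoothness for the estimation of $R$. If $s>s_c$ and $R$ lies outside an explicit null set of resonant matrices, then $R$ can be consistently estimated on $\Omega^*$. If $s<s_c$, this is impossible, even in an arbitrarily small $C^s$ neighbourhood of a smooth rule. For instance, with three possible steps and real eigenvalues $\lambda_1>1/2\ge\lambda_2$, we have $s_c=1/(2-2\lambda_1)$. Among rules of class $C^2$, the memory matrix can therefore be estimated for $\lambda_1<3/4$ and not for $\lambda_1>3/4$. A strong memory in one direction hides the memory in the other.

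The statistical results on reinforced processes that we know of are parametric. Besides \cite{BL}, Le Goff and Soulier \cite{LS} treat a parametric family of two-colour urns, and Ding and Anantharam \cite{DA} treat edge-reinforced random walks. In logarithmic time, a linear rule resembles a vector autoregression or an Ornstein--Uhlenbeck process with stable and explosive modes. Least squares estimation for these linear models is studied in \cite{LW,BaL,SR}. It is inconsistent when an explosive eigenvalue has geometric multiplicity greater than one \cite{Nielsen,PM}, and our nonresonance condition is a nonlinear counterpart of the exclusion of this case. The obstruction that we find for $s<s_c$ is of another kind, since it concerns all estimators and an open set of matrices.

Section \ref{S-QML} introduces the estimator. Section \ref{S-MR} states the results, including those on higher derivatives and optimal exponents for $d=1$. Appendix A contains the martingale estimates and Appendix B the proofs of the theorems.

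\section{Quasi-maximum likelihood estimation}\label{S-QML}

For $x\in\Delta$, let $\pi(x,e_i)$ be the barycentric coordinate of $x$ associated with $e_i$. Up to a factor which does not depend on $f$, the likelihood of the first $n$ steps is
\begin{equation}\label{LIK}
L_n(f)=\prod_{k=1}^{n-1}\pi\big(f(\oX_k),X_{k+1}\big).
\end{equation}
For steps $\pm1$, the factors are $(1+X_{k+1}f(\oX_k))/2$. If their logarithms are expanded to the second order, as in \cite{BL}, maximizing the likelihood becomes minimizing
\[
Q_n(f)=\sum_{k=1}^{n-1}\big|X_{k+1}-f(\oX_k)\big|^2 .
\]
The estimator of Bercu and Laulin is the minimizer of $Q_n$ among linear functions. We keep this criterion in every dimension and enlarge the set of candidates.

For $n\ge 16$, put $b_n=\sqrt{\log\log n}$. Let $\wh f_n$ be a measurable minimizer of $Q_n$ over the compact set of polynomial maps
\begin{equation}\label{SIEVE}
\Big\{x\mapsto\sum_{|\alpha|\le n}c_\alpha x^\alpha\ :\ c_\alpha\in\dR^d,\ \sum_\alpha 2^{|\alpha|}|c_\alpha|\le b_n\Big\}.
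\end{equation}
Our estimator of the memory matrix is
\begin{equation}\label{EST}
\wh R_n=D\wh f_n(\oX_n).
\end{equation}
It requires no knowledge of $s$, of $x^*$ or of the regime. It also involves no bandwidth, because the design points $\oX_k$ accumulate at $x^*$.

\section{Main results}\label{S-MR}

In all the statements, $s>1$, $f$ is a memory rule in $C^s$, and $x^*$ is a stable point of $f$. Let $\mu_j=1-\lambda_j$, the eigenvalues being listed with multiplicity, and write $\langle\alpha,\mu\rangle=\alpha_1\mu_1+\cdots+\alpha_d\mu_d$ for $\alpha\in\mathbb{N}^d$. We call $R$ \emph{nonresonant} if
\[
\alpha\mapsto\langle\alpha,\mu\rangle\quad\text{is injective on}\quad\big\{\alpha\in\mathbb{N}^d:\ \re\langle\alpha,\mu\rangle<1/2\big\}.
\]
This is automatic when at most one eigenvalue has real part greater than $1/2$. In particular, it holds for $d=1$ and in the diffusive and critical regimes. It also holds for Lebesgue almost every $R$, because each integer relation between the $\mu_j$ confines $R$ to a proper algebraic set.

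\subsection{Above the critical smoothness}

Let $E_s\subset\dR^d$ be the spectral subspace of $R$ associated with the eigenvalues satisfying $\theta(\lambda)<s\gamma$.

\begin{theorem}\label{T-UP}
If $R$ is nonresonant, then for all $v\in E_s$,
\begin{equation}\label{UP}
(\wh R_n-R)v=O\Big(\sqrt{\frac{\log\log n}{\log n}}\Big)\qquad\text{a.s. on }\Omega^*.
\end{equation}
In particular, if $R$ is nonresonant and $s>s_c$, then $\wh R_n$ converges to $R$ almost surely on $\Omega^*$.
\end{theorem}

\subsection{Below the critical smoothness}

Whatever the value of $s>1$, one trajectory is enough to decide between two given rules with different Jacobians.

\begin{theorem}\label{T-ID}
Let $h\in C^s$ be a memory rule with $Dh(x^*)\ne R$. Then the restriction of $\dP_f$ to $\Omega^*$ is singular with respect to $\dP_h$.
\end{theorem}

Nevertheless, estimation breaks down below $s_c$. Let $\overline E_s$ be the spectral subspace of $R$ associated with the eigenvalues satisfying $\theta(\lambda)\le s\gamma$. We say that a quantity $\Psi(h)$ \emph{can be estimated} on a class of rules if there exist $\cF_n$-measurable statistics $T_n$ such that, for every rule $h$ in the class, $T_n$ converges to $\Psi(h)$ in $\dP_h$-probability on $\Omega^*$.

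\begin{theorem}\label{T-LOW}
Assume that $f$ is $C^\infty$ and let $v\notin\overline E_s$. For any $C^s$ neighbourhood $\mathcal U$ of $f$, there exist nonresonant matrices $R_0,R_1$ with $R_0v\ne R_1v$, and random memory rules $f^0,f^1$ in $\mathcal U$, with the following properties. The point $x^*$ is stable for $f^i$, with $Df^i(x^*)=R_i$. Moreover, if $\overline\dP_i$ denotes the average of $\dP_{f^i}$ over $f^i$, then
\begin{equation}\label{AC}
\overline\dP_1(\,\cdot\,\cap\Omega^*)\ll\overline\dP_0 .
\end{equation}
Consequently, $Dh(x^*)v$ cannot be estimated on the class of rules $h\in\mathcal U$ for which $x^*$ is stable and $Dh(x^*)$ is nonresonant. In particular, if $s<s_c$, the memory matrix cannot be estimated on this class.
\end{theorem}

\begin{remark}\normalfont
The threshold has a simple interpretation. The mode associated with $\lambda$ has size about $n^{-\theta(\lambda)}$ at time $n$, and $\oX_n$ is at distance about $n^{-\gamma}$ from $x^*$. In the superdiffusive regime, this distance decreases steadily and acts as a clock. A $C^s$ function of the clock can produce a drift of size $n^{-s\gamma}$, which is enough to imitate the feedback of any smaller mode.
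\end{remark}

\begin{remark}\normalfont
We have $E_s=\overline E_s$ except for at most $d$ values of $s$. We make no claim about eigenvalues with $\theta(\lambda)=s\gamma$. Theorem \ref{T-UP} also leaves out the resonant matrices, among which is that of the isotropic superdiffusive ERW on $\mathbb{Z}^k$ for $k\ge2$.
\end{remark}

\subsection{The one-dimensional walk}

Let $d=1$ and define the memory parameter by $f'(x^*)=2p-1$. Then $\gamma=\min(1/2,2-2p)$ and $s_c=1$, so that $p$ can always be estimated. We now describe what else can be learned. Here and in the appendices, we put
\[
\rho=\min(s\gamma,1/2),
\]
and $u_n=\tO(v_n)$ means that $u_n=O(v_n(\log n)^C)$ for some finite $C$. Let $\wh x_n$ be a fixed point of $\wh f_n$ closest to $\oX_n$, with $\wh x_n=\oX_n$ if there is none.

\begin{theorem}\label{T-ONE}
Let $d=1$ and let $j$ be an integer with $1\le j<s$. Almost surely on $\Omega^*$, we have $\wh x_n-x^*=\tO(n^{-\rho})$ and
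\begin{equation}\label{ONE}
\wh f_n^{(j)}(\wh x_n)-f^{(j)}(x^*)=
\begin{cases}
\tO(n^{j\gamma-\rho})&\text{if } j\gamma<1/2,\\[1ex]
O\big(\sqrt{\log\log n/\log n}\big)&\text{if } j\gamma=1/2.
\end{cases}
\end{equation}
Suppose that $s\gamma>1/2$, and that a rule $h\in C^s$ has the same Taylor polynomial of order $\lfloor 1/(2\gamma)\rfloor$ at $x^*$ as $f$. Then the restrictions of $\dP_f$ and $\dP_h$ to $\Omega^*$ are equivalent. In particular, if $j\gamma>1/2$, the derivative of order $j$ at $x^*$ cannot be estimated on any $C^s$ neighbourhood of $f$.
\end{theorem}

For a smooth rule, the second derivative thus becomes estimable at $p=7/8$, the third at $p=11/12$, and the $j$-th at $p=1-1/(4j)$. The exponent in \eqref{ONE} cannot be improved.

\begin{theorem}\label{T-RATE}
Let $d=1$, $1\le j<s$ and $j\gamma<1/2$. For any $C^s$ neighbourhood $\mathcal U$ of $f$, there exists $c>0$ such that all $\cF_n$-measurable statistics $T_n$ satisfy
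\[
\liminf_{n\to\infty}\ \sup_h\ \dP_h\Big(\Omega^*\cap\big\{|T_n-h^{(j)}(x^*)|\ge c\,n^{j\gamma-\rho}\big\}\Big)>0,
\]
where the supremum is over the rules $h\in\mathcal U$ for which $x^*$ is stable.
\end{theorem}

\begin{remark}\normalfont
For $p>3/4$, the optimal exponent for the estimation of $p$ is therefore
\[
\min\big(2p-3/2,\ 2(s-1)(1-p)\big).
\]
It equals the parametric exponent of \cite{BL} up to $p=1-1/(4s)$, and then decreases to zero as $p$ tends to $1$.
\end{remark}

\appendix
\section*{Appendix A. A martingale approach}
\setcounter{section}{1}\setcounter{equation}{0}\setcounter{theorem}{0}

Set $z_n=\oX_n-x^*$, $\eps_{n+1}=X_{n+1}-f(\oX_n)$ and $V(z)=f(x^*+z)-x^*-z$. Then
\begin{equation}\label{SA}
z_{n+1}=z_n+\frac{V(z_n)+\eps_{n+1}}{n+1},\qquad DV(0)=-A,\qquad A=I-R .
\end{equation}
The sequence $(\eps_n)$ is a bounded martingale difference sequence. As $f(\Delta)$ is a compact subset of the interior of $\Delta$,
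\begin{equation}\label{ELL}
\E[\eps_{n+1}\eps_{n+1}^T\mid\cF_n]\ge cI .
\end{equation}
The letters $c,C,\eta$ denote positive constants which may change from line to line. In almost sure estimates, they may depend on the trajectory. For a matrix $B$ and $t>0$, we write $t^B=\exp(B\log t)$. Uniformly in $n\ge k\geq 1$,
\begin{equation}\label{PROD}
\prod_{j=k+1}^n\Big(I-\frac Bj\Big)=\Big(\frac kn\Big)^B\big(I+O(1/k)\big).
\end{equation}

\begin{lemma}\label{L-LIN}
Let $0<\kappa\le1/2$, let $B$ be a complex matrix, and suppose that
\[
u_{n+1}=u_n+\frac{-Bu_n+\eps'_{n+1}+r_n}{n+1},
\]
where $(\eps'_n)$ is a bounded martingale difference sequence. Almost surely on the event $\{r_n=\tO(n^{-\kappa})\}$, the following holds.

(i) If all the eigenvalues of $B$ have real part at least $\kappa$, then $u_n=\tO(n^{-\kappa})$.

(ii) If $B$ is a scalar with $0<\re B<\kappa$, then $n^Bu_n=W+\tO(n^{\re B-\kappa})$ for some finite $W$.
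\end{lemma}

\begin{proof}
By Azuma's inequality, $n^{-1}\sum_{k\le n}\eps'_k=\tO(n^{-1/2})$ a.s. Subtracting this quantity from $u_n$ removes the noise from the recursion and changes $r_n$ by $\tO(n^{-1/2})$. We may thus assume that $\eps'_n=0$. In case (i), the norm of \eqref{PROD} is at most $C(k/n)^\kappa(\log n)^C$, and variation of constants gives the claim. In case (ii), let
\begin{equation}\label{AN}
a_n=\prod_{j=1}^n(1-B/j)^{-1}=\Gamma(1-B)\,n^B\big(1+O(1/n)\big).
\end{equation}
The increments of $a_nu_n$ are $\tO(n^{\re B-1-\kappa})$, and it suffices to sum them.
\end{proof}

For $k\ge n$, let $\zeta_{n,k}$ be the noiseless orbit started from $z_n$, defined by $\zeta_{n,n}=z_n$ and $\zeta_{n,k+1}=\Phi_k(\zeta_{n,k})$, where $\Phi_k(z)=z+V(z)/(k+1)$. It is $\cF_n$-measurable.

\begin{lemma}\label{L-CV}
(i) There exist $n_0$ and $\delta_0>0$ such that $\dP_f(\Omega^*\mid\cF_n)\ge1/2$ on $\{|z_n|\le\delta_0\}$ for all $n\ge n_0$. The same $n_0,\delta_0$ work for all the rules which fix $x^*$ and are close enough to $f$ in $C^1$. In particular, $\dP_f(\Omega^*)>0$.

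(ii) Almost surely on $\Omega^*$, we have $z_n=\tO(n^{-\gamma})$. Moreover, for any $0<\gamma'<\gamma$, all large $n$ and all $k\ge n$,
\begin{equation}\label{COMP}
|\zeta_{n,k}|\le Ck^{-\gamma'},\qquad |z_k-\zeta_{n,k}|\le C\,\frac{\log n}{\sqrt n}\Big(\frac nk\Big)^{\gamma'}.
\end{equation}
\end{lemma}

\begin{proof}
The eigenvalues of $A$ have real part greater than $\gamma'$. We can thus use, in this proof, a scalar product for which $\langle z,Az\rangle>\gamma'|z|^2$ whenever $z\ne0$. For large $k$, the map $\Phi_k$ fixes $0$ and is $(1-\gamma'/(k+1))$-Lipschitz on a fixed ball $\mathcal B$ centred at $0$. This remains true for $C^1$-close rules fixing $x^*$. Let $M_k=\eps_2+\cdots+\eps_k$ and $y_k=z_k-(M_k-M_n)/k$ for $k\ge n$. By \eqref{SA}, as long as $y_k\in\mathcal B$,
\begin{equation}\label{YK}
|y_{k+1}-\Phi_k(y_k)|\le C|M_k-M_n|/k^2 .
\end{equation}
For large $n$, Azuma's inequality shows that $|M_k-M_n|\le k^{2/3}$ for all $k\ge n$, with conditional probability at least $1/2$. If moreover $|z_n|$ is small, \eqref{YK} implies by induction that $y_k$ stays in $\mathcal B$ and tends to $0$. Every finite continuation of the first step has positive probability, so $\dP_f(|z_n|\le\delta_0)>0$ for large $n$. This proves (i).

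Almost surely on $\Omega^*$, for large $n$, all the $y_k$ and $\zeta_{n,k}$ lie in $\mathcal B$, and $|M_k-M_n|\le C\sqrt k\log k$. Hence
\[
|y_k-\zeta_{n,k}|\le C\sum_{j=n}^{k}(j/k)^{\gamma'}j^{-3/2}\log j,
\]
which gives the second bound in \eqref{COMP} because $\gamma'<1/2$. We also have $|\zeta_{n,k}|\le C|z_n|(n/k)^{\gamma'}$. Fixing $n$, we obtain $z_k=O(k^{-\gamma'})$, and the first bound follows. Finally, $V(z_n)+Az_n=O(|z_n|^{\min(s,2)})=O(n^{-\gamma})$ if $\gamma'$ is close enough to $\gamma$. Lemma \ref{L-LIN} with $\kappa=\gamma$ then yields $z_n=\tO(n^{-\gamma})$.
\end{proof}

The next lemma is a standard way of ruling out exact cancellations, in the spirit of the nonconvergence results of Pemantle \cite{Pem}.

\begin{lemma}\label{L-AC}
Let $U_n$ and $N_n$ be random vectors such that $U_n$ is $\cF_n$-measurable and, for large $n$ and deterministic $c,C$,
\[
\E[N_n\mid\cF_n]=0,\qquad\E[|N_n|^2\mid\cF_n]\ge c,\qquad\E[|N_n|^4\mid\cF_n]\le C .
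\]
Then the event $D=\{U_n+N_n\to0\}$ has probability zero.
\end{lemma}

\begin{proof}
The conditional second moment of $|U_n+N_n|$ is at least $|U_n|^2+c$, and its conditional fourth moment is at most $8(|U_n|^4+C)$. By the Paley--Zygmund inequality, the event $B_n=\{|U_n+N_n|^2\ge c/2\}$ satisfies $\dP(B_n\mid\cF_n)\ge c'>0$. Since $\dP(D\mid\cF_n)\to\mathbf 1_D$ in $L^1$, we get $\dP(D\cap B_n)\ge c'\dP(D)+o(1)$. The left-hand side tends to zero.
\end{proof}

We now linearize the recursion by following all the monomials of $z_n$ together, an idea due to Carleman \cite{Carleman} for differential equations. Fix an integer $K\ge s$ with $K\gamma>1$. Let $\cP$ be the algebra of complex polynomials in $z$ of degree at most $K$, in which products are truncated at degree $K$. We denote by $|g|$ the Euclidean norm of the coefficients of $g$. Let $P$ be the Taylor polynomial of $f$ at $x^*$ of degree $\lceil s\rceil-1$, and let $\cL g\in\cP$ be the truncation of
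\[
-Dg(z)\big(P(x^*+z)-x^*-z\big).
\]
Then $\cL$ is a derivation of $\cP$, and
\begin{equation}\label{INTER}
(\cL g)(0)=0,\qquad D(\cL g)(0)=Dg(0)A .
\end{equation}
It never lowers degrees, and its degree-preserving part is $g\mapsto Dg(z)Az$. Its eigenvalues, with multiplicity, are therefore the numbers $\langle\alpha,\mu\rangle$ with $|\alpha|\le K$. We have $Dg\,V=-\cL g+r_g$, where $r_g(0)=0$ and $|Dr_g(z)|\le C|g||z|^{s-1}$. Hence \eqref{SA} gives
\begin{equation}\label{CARL}
g(z_{n+1})=g(z_n)+\frac{-\cL g(z_n)+Dg(z_n)\eps_{n+1}+r_g(z_n)+O(|g|/n)}{n+1}.
\end{equation}
Put $m_\alpha=\re\langle\alpha,\mu\rangle$ and $\cS=\{\alpha\in\mathbb N^d:m_\alpha<\rho\}$. Every $\alpha\in\cS$ satisfies $|\alpha|<s$. Let $\cQ$ be the spectral subspace of $\cL$ associated with the eigenvalues of real part at least $\rho$.

\begin{lemma}\label{L-EXP}
Assume that $R$ is nonresonant. Then $\cP=\operatorname{span}(\varphi_\alpha,\alpha\in\cS)\oplus\cQ$, where $\varphi_0=1$ and the lowest term of $\varphi_\alpha$ has degree $|\alpha|$. Almost surely on $\Omega^*$, we have $q(z_n)=|q|\,\tO(n^{-\rho})$ uniformly in $q\in\cQ$, and for all $\alpha\in\cS$,
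\begin{equation}\label{WALPHA}
n^{\langle\alpha,\mu\rangle}\varphi_\alpha(z_n)=W_\alpha+O(n^{-\eta})\qquad\text{with}\qquad W_\alpha\ne0 .
\end{equation}
\end{lemma}

\begin{proof}
On $\Omega^*$, we have $r_g(z_n)=\tO(n^{-s\gamma})$. The bound on $\cQ$ follows from \eqref{CARL} and Lemma \ref{L-LIN}(i), applied to a basis of $\cQ$.

By nonresonance, the eigenvalues $\langle\alpha,\mu\rangle$ with $\alpha\in\cS$ are simple. If $\re\mu_j<\rho$, let $g_j$ be an eigenvector of $\cL$ for $\mu_j$. By \eqref{INTER}, $g_j(0)=0$. Again by \eqref{INTER}, the surjection $g\mapsto Dg(0)$ maps each generalized eigenspace of $\cL$ onto the corresponding left generalized eigenspace of $A$. Thus $Dg_j(0)$ is a nonzero left eigenvector of $A$. Since $\cL$ is a derivation, the truncated product $\varphi_\alpha=\prod_jg_j^{\alpha_j}$ is an eigenvector for $\langle\alpha,\mu\rangle$. The truncation error at $z_n$ is $O(|z_n|^{K+1})=O(1/n)$, so it suffices to prove \eqref{WALPHA} for $g=g_j$. Lemma \ref{L-LIN}(ii) provides the limit $W$ and the rate. It remains to show that $W\ne0$.

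Let $m=\re\mu_j$, and define $a_n$ by \eqref{AN} with $B=\mu_j$. Summing \eqref{CARL}, we find on $\Omega^*$ that
\[
\Gamma(1-\mu_j)W=a_ng(z_n)+\sum_{k\ge n}\frac{a_{k+1}}{k+1}\big(Dg(z_k)\eps_{k+1}+r_g(z_k)\big)+O(n^{m-1}).
\]
Choose $\gamma'<\gamma$ with $s\gamma'>m$. By \eqref{COMP},
\[
\sum_{k\ge n}k^{m-1}|r_g(z_k)-r_g(\zeta_{n,k})|\le Cn^{\gamma'-1/2}\log n\sum_{k\ge n}k^{m-1-s\gamma'}=o(n^{m-1/2}).
\]
Let $D_k=Dg(z_k)$ if $|Dg(z_k)|\ge|Dg(0)|/2$, and $D_k=Dg(0)$ otherwise. On $\Omega^*$, we obtain
\[
n^{1/2-m}\,\Gamma(1-\mu_j)W=U_n+N_n+o(1),\qquad N_n=n^{1/2-m}\sum_{k\ge n}\frac{a_{k+1}}{k+1}D_k\eps_{k+1}.
\]
Here $U_n$ is the $\cF_n$-measurable variable which collects the terms in $g(z_n)$ and $r_g(\zeta_{n,k})$, and it is set to zero if their series diverges. By \eqref{ELL} and Burkholder's inequality, $N_n$ satisfies the assumptions of Lemma \ref{L-AC}. Hence $\Omega^*\cap\{W=0\}$ has probability zero.
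\end{proof}

From now on, $\|g\|_n^2=\sum_{k<n}|g(z_k)|^2$. The next lemma says that the noise prevents a polynomial with nonzero gradient from being small along the trajectory.

\begin{lemma}\label{L-EXC}
If $s\gamma>1/2$, then almost surely on $\Omega^*$, for all large $n$ and all $g\in\cP$,
\[
|Dg(0)|^2\log n\le C\big(\|g\|_n^2+|g|^2\big).
\]
\end{lemma}

\begin{proof}
Let $N=\dim\cP$ and $0<\eta<\min(\gamma,s\gamma-1/2)$. For $k\le j\le l\le2^Nk$, put $G_j=(j/l)^{\cL}g$. By \eqref{CARL},
\[
G_{j+1}(z_{j+1})-G_j(z_j)=\frac{DG_{j+1}(z_j)\eps_{j+1}}{j+1}+O(|g|j^{-3/2-\eta}).
\]
For $|\beta|\ge1$, the martingale $\sum_j j^{1/2+\eta}z_j^\beta\eps_{j+1}/(j+1)$ converges a.s. on $\Omega^*$, since its predictable quadratic variation is finite. The coefficients of $G_j$ have size and total variation $O(|g|)$ on $k\le j\le l$. By Abel summation, we may therefore replace $DG_{j+1}(z_j)$ by $DG_{j+1}(0)$ at a total cost $O(|g|k^{-1/2-\eta})$. Using \eqref{INTER}, we get
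\[
g(z_l)=\big((k/l)^{\cL}g\big)(z_k)+Dg(0)\sum_{j=k+1}^l\Big(\frac jl\Big)^A\frac{\eps_j}{j}+O(|g|k^{-1/2-\eta}).
\]
Let $\sum_{i=0}^Nc_it^i$ be the monic characteristic polynomial of $2^{-\cL}$, which has real coefficients. The Cayley--Hamilton theorem eliminates the first term, so that
\begin{equation}\label{CH}
\sum_{i=0}^Nc_i\,g(z_{2^ik})=Dg(0)Z_k+O(|g|k^{-1/2-\eta}),\qquad Z_k=\sum_{j=k+1}^{2^Nk}C_{k,j}\frac{\eps_j}{j}.
\end{equation}
The matrices $C_{k,j}$ are deterministic and bounded, and $C_{k,j}=(j/(2^Nk))^A$ for $j>2^{N-1}k$.

Let $H_i$ be the sum of $Z_kZ_k^T$ over $2^i\le k<2^{i+1}$. These matrices are bounded in $L^2$, and $\E[H_i\mid\cF_{2^i}]\ge cI$ by \eqref{ELL}. As $H_i$ is $\cF_{2^{i+N+1}}$-measurable, the variables $H_i-\E[H_i\mid\cF_{2^i}]$ are martingale differences along each residue class modulo $N+1$. The strong law for martingales yields $\sum_{k<n/2^N}Z_kZ_k^T\ge c(\log n)I$ for large $n$. We conclude by squaring \eqref{CH} and summing over $k<n/2^N$.
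\end{proof}

Our last lemma is an elementary case of the criterion of Kabanov, Liptser and Shiryaev \cite{KLS}.

\begin{lemma}\label{L-LR}
Let $(x_k)$ be adapted, with values in a compact subset of the interior of $\Delta$, and set
\[
\Lambda_n=\prod_{k<n}\frac{\pi(x_k,X_{k+1})}{\pi(f(\oX_k),X_{k+1})},\qquad \Sigma_n=\sum_{k<n}|x_k-f(\oX_k)|^2 .
\]
Then, $\dP_f$-almost surely, $\Lambda_n$ has a positive limit on $\{\Sigma_\infty<\infty\}$ and tends to zero on $\{\Sigma_\infty=\infty\}$.
\end{lemma}

\begin{proof}
Write the $k$-th factor as $1+w_{k+1}$. The $w_{k+1}$ are martingale differences, bounded away from $-1$. They satisfy $|w_{k+1}|\le C|x_k-f(\oX_k)|$ and $\E[w_{k+1}^2\mid\cF_k]\ge c|x_k-f(\oX_k)|^2$. Thus $\log\Lambda_n$ is the sum of a nonincreasing process lying between $-C\Sigma_n$ and $-c\Sigma_n$, and of a martingale whose predictable quadratic variation is at most $C\Sigma_n$. This martingale converges if $\Sigma_\infty<\infty$, and it is $o(\Sigma_n)$ otherwise.
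\end{proof}

When $x_k=h(\oX_k)$, the limit of $\Lambda_n$ is the density of the absolutely continuous part of $\dP_h$ with respect to $\dP_f$. The restriction of $\dP_f$ to $\{\Sigma_\infty<\infty\}$ is then absolutely continuous with respect to $\dP_h$, while its restriction to $\{\Sigma_\infty=\infty\}$ is singular.

\section*{Appendix B. Proofs of the main results}
\setcounter{section}{2}\setcounter{subsection}{0}\setcounter{equation}{0}\setcounter{theorem}{0}

\subsection{Above the critical smoothness}

We shall use the following self-normalized inequality \cite[Theorem 1]{APS}. Let $(x_k)$ be adapted vectors, let $(\eps'_k)$ be real martingale differences bounded by $b$, and put $G_n=I+\sum_{k<n}x_kx_k^T$. With probability at least $1-\delta$, for all $n$,
\[
\Big|G_n^{-1/2}\sum_{k<n}x_k\eps'_{k+1}\Big|^2\le2b^2\log\big(\delta^{-1}\sqrt{\det G_n}\big).
\]
Let $\cN$ be any deterministic Euclidean norm on the real elements of $\cP^d$, and let $\cN^*_k$ be the supremum of $|g(z_k)|$ over $\cN(g)\le1$. Applying the inequality to each coordinate, for a norm $\cN$ acting coordinatewise, we see that with probability at least $1-d\delta$, for all $n$ and all real $g\in\cP^d$,
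\begin{equation}\label{SN}
\Big|\sum_{k<n}\langle g(z_k),\eps_{k+1}\rangle\Big|^2\le C\big(\cN(g)^2+\|g\|_n^2\big)\log\Big(\frac{1+\sum_{k<n}(\cN_k^*)^2}{\delta}\Big).
\end{equation}
Here $C$ depends only on $d$ and $K$. The norms used below all act coordinatewise.

\begin{proof}[Proof of Theorem \ref{T-UP}]
We argue almost surely on $\Omega^*$, for large $n$. By \eqref{SIEVE}, the derivatives of $\wh f_n$ of any fixed order are $O(b_n)$ on $\Delta$. Hence
\[
\wh f_n(x^*+z)=P(x^*+z)+g_n(z)+O(b_n|z|^{K+1}),
\]
where $g_n\in\cP^d$ is real and $|g_n|=O(b_n)$. Moreover,
\begin{equation}\label{RG}
\wh R_n-R=Dg_n(0)+\tO(n^{-\gamma}).
\end{equation}
The polynomial $P$ belongs to \eqref{SIEVE} for large $n$, and $\sum_k|z_k|^{K+1}<\infty$. We thus have $Q_n(P+g_n(\cdot-x^*))\le Q_n(P)+Cb_n^2$. Expanding the squares gives
\begin{equation}\label{BASIC}
\|g_n\|_n^2\le2\sum_{k<n}\langle g_n(z_k),\eps_{k+1}\rangle+C\|g_n\|_n\Big(\sum_{k<n}|z_k|^{2s}\Big)^{1/2}+Cb_n^2 .
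\end{equation}

\emph{The slow coefficients.} We have $\sum_{k<n}|z_k|^{2s}=\tO(n^{1-2\rho})$. By \eqref{SN} with $\cN=|\cdot|$ and \eqref{BASIC}, $\|g_n\|_n^2=\tO(n^{1-2\rho})$. Following Lemma \ref{L-EXP}, decompose any $g\in\cP^d$ as
\[
g=\sum_{\alpha\in\cS}c_\alpha(g)\varphi_\alpha+q(g),\qquad c_\alpha(g)\in\mathbb C^d,\quad q(g)\in\cQ^d .
\]
The same lemma gives $\|q(g_n)\|_n^2=\tO(n^{1-2\rho})$. The functions $t^{-\langle\alpha,\mu\rangle}$, $\alpha\in\cS$, are linearly independent in $L^2[1/2,1]$. By \eqref{WALPHA} and the convergence of Riemann sums, we therefore have, uniformly in the coefficients,
\[
\sum_{n/2\le k<n}\Big|\sum_{\alpha\in\cS}c_\alpha\varphi_\alpha(z_k)\Big|^2\ge c\sum_{\alpha\in\cS}|c_\alpha|^2n^{1-2m_\alpha}.
\]
It follows that
\begin{equation}\label{SLOW}
c_\alpha(g_n)=\tO(n^{m_\alpha-\rho})\qquad\text{for all }\alpha\in\cS .
\end{equation}

\emph{The case $s\gamma\le1/2$.} Here $E_s$ is the spectral subspace of $A$ associated with the eigenvalues of real part less than $\rho$. By \eqref{INTER}, $Dq(0)v=0$ for all $q\in\cQ$ and $v\in E_s$. We deduce from \eqref{RG} and \eqref{SLOW} that $(\wh R_n-R)v=O(n^{-\eta})$, which implies \eqref{UP}.

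\emph{The case $s\gamma>1/2$.} Now $\rho=1/2$ and $\sum_k|z_k|^{2s}<\infty$. We use \eqref{SLOW} to sharpen the bound on the martingale term. For positive integers $i$ and $M$, let
\[
\cN_{i,M}(g)^2=i^{-M}\Big(|g|^2+\sum_{\alpha\in\cS}2^{i(1-2m_\alpha)}|c_\alpha(g)|^2\Big).
\]
By Lemma \ref{L-EXP}, this norm satisfies
\[
\sum_{k\le2^i}(\cN_k^*)^2\le Ci^M\sum_{k\le2^i}\Big(\frac{(1+\log k)^C}{k}+\sum_{\alpha\in\cS}\frac{k^{-2m_\alpha}}{2^{i(1-2m_\alpha)}}\Big)\le Ci^{M+C}.
\]
By the Borel--Cantelli lemma, almost surely, for every $M$ and all large $i$, inequality \eqref{SN} holds with $\cN=\cN_{i,M}$ and $\delta=i^{-2}$. Take $i$ such that $2^{i-1}<n\le2^i$. By \eqref{SLOW}, there is an $M$ such that $\cN_{i,M}(g_n)\le1$ for all large $n$. The martingale term in \eqref{BASIC} is then at most $C(1+\|g_n\|_n)\sqrt{\log\log n}$, so that
\begin{equation}\label{LOGLOG}
\|g_n\|_n^2=O(\log\log n).
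\end{equation}
Lemma \ref{L-EXC} gives $|Dg_n(0)|^2=O(\log\log n/\log n)$, and \eqref{UP} follows from \eqref{RG}. Finally, $E_s=\dR^d$ exactly when $s>s_c$.
\end{proof}

\subsection{Below the critical smoothness}

\begin{proof}[Proof of Theorem \ref{T-ID}]
Let $G(z)=(h-f)(x^*+z)$, so that $DG(0)\neq0$. The derivatives $DV$ and $DG$ are H\"older continuous. By \eqref{SA}, \eqref{PROD} and \eqref{COMP}, almost surely on $\Omega^*$ and uniformly in $n\le k\le2n$,
\[
z_k-\zeta_{n,k}=\sum_{j=n+1}^k\Big(\frac jk\Big)^A\frac{\eps_j}{j}+o(n^{-1/2}),
\]
and $G(z_k)=G(\zeta_{n,k})+DG(0)(z_k-\zeta_{n,k})+o(n^{-1/2})$. Consequently,
\[
\frac1{\sqrt n}\sum_{k=n}^{2n}G(z_k)=U_n+N_n+o(1),\qquad N_n=\frac{DG(0)}{\sqrt n}\sum_{j=n+1}^{2n}\Big(\sum_{k=j}^{2n}\Big(\frac jk\Big)^A\Big)\frac{\eps_j}{j},
\]
where $U_n$ is $\cF_n$-measurable. The inner sum is $O(n)$. For a small fixed $\delta$ and $(2-2\delta)n\le j\le(2-\delta)n$, it equals $(2n-j+1)(I+O(\delta))$. Hence $N_n$ satisfies the assumptions of Lemma \ref{L-AC}. If $\sum_k|G(z_k)|^2<\infty$, the left-hand side tends to zero by the Cauchy--Schwarz inequality. This series therefore diverges a.s. on $\Omega^*$, and Lemma \ref{L-LR} completes the proof.
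\end{proof}

\begin{proof}[Proof of Theorem \ref{T-LOW}]
We compare two mixtures, as in Le Cam's classical method. The point is to absorb a change of eigenvalue into a path-dependent change of the random coefficients which preserves their law.

\medskip\noindent\emph{Step 1. Coordinates.} Since $v\notin\overline E_s$, we have $s\gamma<1/2$. We can choose $\sigma\in(s\gamma,1/2)$ such that no eigenvalue of $A$ has real part $\sigma$, and such that $v$ has a nonzero spectral projection on the eigenvalues of real part greater than $\sigma$. These properties persist under small perturbations of $A$. Adding to $f$ a small linear function of $x-x^*$, we may thus assume that the $\mu_j$ are linearly independent over $\mathbb Q$. Then $R_0=R$ is nonresonant, and two distinct eigenvalues have the same real part only if they are conjugate. Number the eigenvalues so that $\re\mu_1=\gamma$, $\re\mu_2>\sigma$, and the left eigenvector of $\mu_2$ does not vanish on $v$.

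We use Sternberg's theorem \cite{Sternberg}: a $C^\infty$ vector field vanishing at $0$ with linear part $-A$ is $C^\infty$ conjugate to its linear part near $0$, provided that $\re\mu_j>0$ and $\mu_j\ne\langle\alpha,\mu\rangle$ for all $j$ and all $|\alpha|\ge2$. It provides smooth coordinates $(u,y,w)$ on a small neighbourhood $U$ of $0$ in which $V$ reads
\[
\dot u=-\mu_1u,\qquad\dot y=-\mu_2y,\qquad\dot w=-A'w .
\]
Each of $u$ and $y$ is real or complex, according to its eigenvalue, and $w$ may be absent. We write $a\,\partial_y$ for the vector field whose $y$-component is $a$ and whose other components vanish. The clock is the function
\[
\tau=-\gamma^{-1}\log|u|,
\]
which satisfies $\dot\tau=1$. We set $\tau=+\infty$ where $u=0$, and $\tau=0$ outside $U$. Let $\chi_0$ be smooth, compactly supported in $U$, and equal to $1$ near $0$. Let $\chi$ be smooth off $0$ and homogeneous of degree $0$ in $(u,y,w)$, equal to $1$ on the cone $\{|(y,w)|\le|u|\}$ and to $0$ on $\{|(y,w)|\ge2|u|\}$.

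\medskip\noindent\emph{Step 2. The random rules.} Let $\delta>0$ be small, and put $\tilde\mu=\mu_2+\delta$ and $m=\re\tilde\mu$. Choose a smooth function $\psi\ge0$, supported in $[0,2]$, with $\sum_{j\in\mathbb Z}\psi(t-j)=1$. For $j\ge1$, set
\[
t_j=j^{1/4},\qquad\psi_j(t)=\psi(t^4-j)\mathbf 1_{t>0},\qquad\sigma_j=\delta e^{(m-\sigma)t_j}.
\]
Let $\xi=(\xi_j)$ be independent variables. If $y$ is real, $\xi_j$ is uniform on the interval $[-\sigma_j,\sigma_j)$. If $y$ is complex, $\xi_j$ is uniform on the corresponding square of $\mathbb C$. Define
\[
F(t)=e^{-\tilde\mu t}\sum_{j\ge1}\xi_j\psi_j(t),\qquad H(t)=\int_0^te^{-\mu_2(t-t')}F(t')\,dt' ,
\]
and the vector fields
\[
V_\xi^0=V+\chi_0\chi F(\tau)\,\partial_y,\qquad V_\xi^1=V_\xi^0-\delta\chi_0\big(y-\chi H(\tau)\big)\partial_y .
\]
Finally, let $f_\xi^i(x^*+z)=x^*+z+V_\xi^i(z)$.

Uniformly in $\xi$, the derivatives of order $l$ of $F$ are $O(\delta(1+t)^{3l}e^{-\sigma t})$. The same holds for $H$, since $\re\mu_2>\sigma$ and $H'=F-\mu_2H$. On the support of $\chi$, $|u|$ is comparable to $|z|$, and the derivatives of order $l\ge1$ of $\tau$ and $\chi$ are $O(|z|^{-l})$. Fix $s'$ with $s<s'<\sigma/\gamma$. The derivatives of order $l$ of $\chi F(\tau)$ and $\chi H(\tau)$ are then $O(\delta|z|^{s'-l})$. These two functions, extended by zero where $u=0$, thus have $C^s$ norm $O(\delta)$ and zero derivative at the origin.

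For small $\delta$, all the $f_\xi^i$ are therefore memory rules in $\mathcal U$, with values in a common compact subset of the interior of $\Delta$. Their Jacobians at $x^*$ are $R_0$ and $R_1=R_0-\delta\Pi$, where $\Pi$ is the spectral projection of $A$ associated with $\{\mu_2,\overline{\mu}_2\}$. Hence $x^*$ is stable and $R_0v\ne R_1v$. We choose $\delta$ outside a countable set, so that $R_1$ is nonresonant too.

\medskip\noindent\emph{Step 3. An almost conserved quantity.} In this step and the next, the walk follows the rule $f_\xi^1$, and all the statements hold almost surely on $\Omega^*$. Up to $O(|z|^2)$, the coordinate $u$ is a nonzero multiple of the polynomial $g_1$ in the proof of Lemma \ref{L-EXP}. By \eqref{WALPHA}, there is a finite random variable $\tau^*$ such that
\begin{equation}\label{CLOCK}
\tau_k:=\tau(z_k)=\log k+\tau^*+O(k^{-\eta}).
\end{equation}
The eigenvalues associated with $y$ and $w$ have real part greater than $\gamma$. Lemma \ref{L-LIN}(i), applied to the linear parts of these coordinates with some $\kappa>\gamma$, shows that $(y,w)(z_k)=o(k^{-\gamma})$. For large $k$, the segment $[z_k,z_{k+1}]$ thus lies in the region where $\chi_0=\chi=1$.

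Define
\[
Y=e^{\tilde\mu\tau}\big(y-H(\tau)\big)
\]
on $U\cap\{u\ne0\}$, and $Y=0$ elsewhere. Where $\chi_0=\chi=1$, the derivative of $y-H(\tau)$ along $V_\xi^1$ is
\[
-\mu_2y+F-\delta(y-H)-(F-\mu_2H)=-\tilde\mu(y-H).
\]
Hence $DY\,V_\xi^1=0$ in this region. There we also have $|DY|\le Ce^{m\tau}$ and $|D^2Y|\le Ce^{m\tau}/|z|$. It follows that $Y_k=Y(z_k)$ satisfies, for large $k$,
\[
Y_{k+1}-Y_k=\frac{DY(z_k)\eps_{k+1}}{k+1}+O(k^{m+\gamma-2}),\qquad DY(z_k)=O(k^m).
\]
For each integer $M$, truncate the predictable factor $DY(z_k)$ at $Mk^m$, then apply Azuma's inequality and the Borel--Cantelli lemma over all pairs of times. As $\gamma<1/2$, we obtain for large $k$ and $k/2\le l\le k$ that
\begin{equation}\label{OSC}
|Y_k-Y_l|\le Ck^{m-1}\sqrt{(k-l)\log k}.
\end{equation}
Summing over dyadic blocks gives $Y_k=\tO(1+k^{m-1/2})$. Since $\sigma<\min(m,1/2)$,
\begin{equation}\label{YSIZE}
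Y_k=O(k^{m-\sigma-\eta}).
\end{equation}

\medskip\noindent\emph{Step 4. Changing the coefficients.} Let $\nu_j=\inf\{k\ge j:\tau_k>t_j\}$, which depends only on the path. Put $c_j=-\delta Y_{\nu_j-1}$ if $j<\nu_j<\infty$, and $c_j=0$ otherwise. In the first case $\tau_{\nu_j-1}\le t_j$. Therefore, for a fixed path, $c_j$ depends on $\xi$ only through $\xi_1,\ldots,\xi_{j-1}$. Define
\[
\xi_j^{(n)}=\xi_j+c_j\mathbf 1_{\{\nu_j\le n\}}\pmod{2\sigma_j},
\]
the interval or square being viewed as a torus. The sequence $\xi^{(n)}$ is a function of $\xi$ and $X_1,\ldots,X_n$. For each fixed path, the map $\xi\mapsto\xi^{(n)}$ translates each coordinate by a function of the preceding ones. It thus \emph{preserves the law of $\xi$}.

By \eqref{CLOCK}, for large $j$ we have $j<\nu_j<\infty$ and $\log\nu_j=t_j-\tau^*+O(e^{-\eta t_j})$. Then \eqref{YSIZE} gives $|c_j|\le C\sigma_je^{-\eta t_j}$. By the Borel--Cantelli lemma, $\xi_j$ is eventually at distance at least $\sigma_j/j^2$ from the boundary of its range. Hence the reduction modulo $2\sigma_j$ acts for only finitely many $j$.

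Let $k$ be large and let $j$ be such that $\psi_j(\tau_k)\ne0$, so that $j<\tau_k^4<j+2$. Then $j\le k$, $\nu_j\le k$, and $k-\nu_j+1\le Ck(\log k)^{-3}$. There is thus a finite random $k_0$ such that
\begin{equation}\label{PRED}
f^0_{\xi^{(n)}}(\oX_k)=f^0_{\xi^{(k)}}(\oX_k)\qquad\text{for all }n\ge k\ge k_0 .
\end{equation}
Moreover, for large $k$ we have $\sum_j\psi_j(\tau_k)=1$, and so
\[
f^0_{\xi^{(k)}}(\oX_k)-f^1_\xi(\oX_k)=\delta e^{-\tilde\mu\tau_k}\sum_j\psi_j(\tau_k)\big(Y_k-Y_{\nu_j-1}\big)\,\partial_y .
\]
By \eqref{OSC}, this difference is $O(k^{-1/2}/\log k)$, which is square summable.

Conditionally on $\xi$, we apply Lemma \ref{L-LR} to the adapted sequence $x_k=f^0_{\xi^{(k)}}(\oX_k)$. By \eqref{PRED}, the product in that lemma differs from
\[
\Lambda'_n=L_n\big(f^0_{\xi^{(n)}}\big)\big/L_n\big(f^1_\xi\big)
\]
in at most $k_0$ factors, which are bounded above and below. Therefore $\inf_n\Lambda'_n>0$ almost surely on $\Omega^*$.

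\medskip\noindent\emph{Step 5. Conclusion.} Let $\mathbf P$ be the joint law of $\xi$ and of the walk with rule $f^1_\xi$, and let $\mathbf E$ be the corresponding expectation. For each path of length $n$, the averages over $\xi$ of $L_n(f^0_\xi)$ and $L_n(f^0_{\xi^{(n)}})$ are equal. Summing over paths, we find that for all $B\in\cF_n$ and $c>0$,
\[
\overline\dP_0(B)=\mathbf E[\Lambda'_n\mathbf 1_B]\ge c\,\mathbf P\Big(B\cap\big\{\inf_l\Lambda'_l\ge c\big\}\Big).
\]
By the monotone class theorem, the inequality between the extreme terms extends to all events $B$ of the infinite trajectory. If $\overline\dP_0(B)=0$, we let $c$ tend to zero and obtain $\overline\dP_1(B\cap\Omega^*)=0$. This proves \eqref{AC}.

Suppose that $T_n$ estimates $Dh(x^*)v$ on the class of the theorem. By dominated convergence, $T_n\to R_iv$ in $\overline\dP_i$-probability on $\Omega^*$, for $i=0,1$. Along some subsequence $(n_l)$, both convergences are almost sure. The event $B=\Omega^*\cap\{T_{n_l}\to R_1v\}$ then satisfies $\overline\dP_0(B)=0$, while $\overline\dP_1(B)=\overline\dP_1(\Omega^*)>0$ by Lemma \ref{L-CV}. This contradicts \eqref{AC}. Finally, $\overline E_s\ne\dR^d$ exactly when $s<s_c$.
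\end{proof}

\subsection{The one-dimensional walk}

\begin{proof}[Proof of Theorem \ref{T-ONE}]
We keep the notation of the proof of Theorem \ref{T-UP} and write $g_n(z)=\sum_ia_{n,i}z^i$. In dimension one, $\cQ$ is spanned by the monomials $z^i$ with $i\mu_1\ge\rho$, and $\varphi_i$ starts at degree $i$. Hence \eqref{SLOW} gives
\begin{equation}\label{COEF}
a_{n,i}=\tO(n^{i\mu_1-\rho})\qquad\text{whenever } i\mu_1<\rho .
\end{equation}
In particular, $\wh f_n(x^*)-x^*=\tO(n^{-\rho})$. By Theorem \ref{T-UP} and the bound $\wh f_n''=O(b_n)$, the derivative $\wh f_n'$ tends to $f'(x^*)\neq1$ uniformly on $\{|x-x^*|\le n^{-\gamma/2}\}$. For large $n$, $\wh f_n$ thus has exactly one fixed point in this interval, at distance $\tO(n^{-\rho})$ from $x^*$. As $z_n=\tO(n^{-\gamma})$, this fixed point is $\wh x_n$. Consequently,
\[
\wh f_n^{(j)}(\wh x_n)-f^{(j)}(x^*)=j!\,a_{n,j}+\tO(n^{-\rho}).
\]

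If $j\gamma<1/2$, then $\mu_1=\gamma$ and $j\gamma<\rho$, so that \eqref{ONE} follows from \eqref{COEF}. If $j\gamma=1/2$ and $j=1$, it follows from Theorem \ref{T-UP} and \eqref{RG}.

Suppose that $j\gamma=1/2$ and $j\ge2$. Then $\mu_1=\gamma$, $s\gamma>1/2$, and $k^\gamma z_k$ has a nonzero limit by \eqref{WALPHA}. We look at the times $k<\sqrt n$. For $i<j$, \eqref{COEF} gives $\|a_{n,i}z^i\|_{\sqrt n}\to0$. For $i>j$, we have $\|a_{n,i}z^i\|_{\sqrt n}=O(b_n)$. Finally, $\|z^j\|^2_{\sqrt n}\ge c\log n$. We deduce from \eqref{LOGLOG} that $a_{n,j}^2\log n=O(\log\log n)$, which proves \eqref{ONE}.

Now let $s\gamma>1/2$ and $J=\lfloor1/(2\gamma)\rfloor$, so that $1\le J<s$. If $f$ and $h$ agree at $x^*$ up to order $J$, they have the same exponent $\gamma$, and $|(f-h)(x^*+z)|\le C|z|^{\min(s,J+1)}$. As $\gamma\min(s,J+1)>1/2$, Lemma \ref{L-CV} shows that $\sum_k|(f-h)(\oX_k)|^2$ is finite a.s. on $\Omega^*$ under both laws. The equivalence follows from Lemma \ref{L-LR}. If $j\gamma>1/2$ and $j<s$, it applies to $h(x)=f(x)+\delta(x-x^*)^j$ with $\delta$ small. A sequence of statistics has the same limit in probability under two equivalent measures, which gives the last assertion.
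\end{proof}

\begin{proof}[Proof of Theorem \ref{T-RATE}]
Here $\gamma<1/2$, and $k^\gamma|z_k|$ converges a.s. on $\Omega^*$ to a positive limit $W$. We compare $f$ with $h_n=f+u_n(\cdot-x^*)$, for one of two perturbations $u_n$.

If $\rho=1/2$, take $u_n(z)=n^{j\gamma-1/2}z^j$. Then $u_n\to0$ in $C^s$, and $\|u_n\|_n$ is bounded a.s. on $\Omega^*$.

If $\rho<1/2$, choose $\delta_1>0$ such that $\dP_f(\Omega^*\cap\{W>2\delta_1\})>0$. Put $r_n=\delta_1n^{-\gamma}$ and $u_n(z)=\delta_2r_n^s\phi(z/r_n)$, where $\phi$ is smooth, supported in $[-1,1]$, and equal to $z^j$ near $0$. The $C^s$ norm of $u_n$ is $O(\delta_2)$, and we fix $\delta_2$ small. On $\Omega^*\cap\{W>2\delta_1\}$ and for large $n$, each $z_k$ with $k\le n$ is either zero or larger than $r_n$ in absolute value. Hence $\|u_n\|_n=0$.

In both cases, for large $n$, the rule $h_n$ belongs to $\mathcal U$ and has $x^*$ as a stable point. Moreover, $h_n\to f$ in $C^1$ and $u_n^{(j)}(0)=2c\,n^{j\gamma-\rho}$ for some $c>0$. There also exist $M$ and $c_1>0$ such that
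\[
\dP_f\big(\|u_n\|_n^2\le M,\ |z_n|\le\delta_0\big)\ge3c_1
\]
for large $n$, where $\delta_0$ comes from Lemma \ref{L-CV}. We use the decomposition of the log-likelihood ratio in the proof of Lemma \ref{L-LR}, and apply Chebyshev's inequality to its martingale part, stopped before $\sum_ku_n(z_k)^2$ exceeds $M$. This provides $c_2\in(0,1)$ such that the event
\[
B_n=\big\{L_n(h_n)\ge c_2L_n(f),\ |z_n|\le\delta_0\big\}\in\cF_n
\]
satisfies $\dP_f(B_n)\ge2c_1$.

The statistic $T_n$ is always at distance at least $c\,n^{j\gamma-\rho}$ from $f^{(j)}(x^*)$ or from $h_n^{(j)}(x^*)$. For some $h\in\{f,h_n\}$, the event $B_n\cap\{|T_n-h^{(j)}(x^*)|\ge c\,n^{j\gamma-\rho}\}$ thus has $\dP_f$-probability at least $c_1$, and hence $\dP_h$-probability at least $c_1c_2$. By Lemma \ref{L-CV}(i), its intersection with $\Omega^*$ has $\dP_h$-probability at least $c_1c_2/2$.
\end{proof}

\end{document}
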